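\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}

\title[Barrier functions that capture the risk]{Polynomially Many Barrier Functions Capture the Risk of Contracting Stochastic Hybrid Systems with Gaussian Jump Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks how accurately barrier certificates can bound the risk of a stochastic hybrid system whose jump times are fixed in advance but known only to obey dwell-time bounds. The risk is the largest probability, over these exponentially many schedules, of leaving the safe set within a given horizon. Certificates that track the time since the last jump can all return a bound near one when the risk is near zero. We prove converse theorems for certificates whose functions are indexed by the \emph{next} few jump times. Assume that the safe set has finite diameter $D$ and that the jump noise is additive and Gaussian with covariance $s^2I$. We first show that, if the jump map is bounded on the safe set, one finite certificate is within a factor $1+\varepsilon$ of the risk at every horizon. Our main result concerns flows with additive Brownian and Poisson noise whose closed loop contracts from one jump to the next. For fixed dwell-time bounds, contraction factor, Poisson rate and noise ratios, the number of barrier functions is then polynomial in $D/s$ and $1/\varepsilon$. The bound depends on the dimension in no other way, and not at all on the horizon, the shape of the safe set or the size of the risk. The functions are short-horizon failure probabilities and need not be polynomials. In the same setting, the risk from a given initial state is computable in randomized polynomial time up to an additive error, and up to a relative error for affine Gaussian dynamics with a polytopic safe set. Exponentially many functions can be necessary if the contraction factor is one or the jump noise is discrete.
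\end{abstract}

\maketitle

\section{Introduction}

This work is motivated by a basic question about the safety analysis of stochastic hybrid systems (SHSs): how much is lost when the probability of failure is replaced by a barrier bound? We consider systems that follow a stochastic differential equation with Brownian and Poisson noise and undergo noisy jumps at times that the designer does not choose. The jump times form a fixed sequence, of which only the minimal and maximal spacing is known. The quantity of interest, which we call the \emph{risk}, is the largest failure probability over all such schedules.

Two difficulties meet in this problem. Dynamic programming on a grid \cite{APLS} has a cost that is exponential in the dimension. The number of schedules is exponential in the horizon, and optimizing over them is a blind Markov decision problem, which is NP-hard in general even on finite state spaces \cite{PT}.

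Barrier certificates \cite{Kushner,PJP} avoid both the grid and the enumeration. For the above class they were developed by Lavaei, Soudjani and Frazzoli \cite{LSF}, who augment the state with the time since the last jump and construct a certificate under a dwell-time inequality. They observe that their bounds are conservative and suggest polynomials of higher degree as a remedy. For systems without an uncertain schedule, converse theorems show that sufficiently rich certificates do remove the conservatism; see, \emph{e.g.,} \cite{Xue,XueOng}. With an uncertain schedule this fails, because a function of the state and the counter also protects against jump times that react to the noise. Abate, Debauche, Giacobbe and Roy \cite{ADGR} recently identified this effect for switched systems. They proposed supermartingale certificates indexed by the nodes of a graph, following the path-complete approach of \cite{AJPR,AJZA}.

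It remains to know whether certificates of this kind can reach the true risk, and how many functions that takes. We answer both questions for bounded safe sets and additive Gaussian jump noise. Let $D$ be the diameter of the safe set and $s$ the standard deviation of that noise in each coordinate.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If the jump map is bounded on the safe set, then for every $\varepsilon>0$ one finite certificate is within a factor $1+\varepsilon$ of the risk at all horizons (Theorem~\ref{thm:complete}). The flow is arbitrary.
\item Suppose that the flow noise is additive and the closed loop contracts from jump to jump. Then $C\big((2+D/s)/\varepsilon\big)^{d}$ functions suffice (Theorem~\ref{thm:main}, the main result). The constants $C$ and $d$ depend only on the maximal dwell time, the contraction factor, the Poisson rate and the size of the flow noise relative to $s$. The safe set may be any Borel set of diameter $D$. The error is relative, however rare the failures are.
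\item With those parameters fixed, the risk from a given initial state can be approximated in randomized polynomial time. The error is additive in general, and relative for affine Gaussian dynamics with a polytopic safe set (Theorem~\ref{thm:alg}).
\item Even in the setting of (ii), every certificate of \cite{LSF} can give a bound near one for a risk near zero (Theorem~\ref{thm:gap}). If the contraction factor is one, or the jump noise is discrete, exponentially many functions can be necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
Our converse theorems bound the \emph{number} of barrier functions for a given controller. They do not bound polynomial degrees, and we give no efficient search over controllers.

The proof of (ii) rests on a forgetting estimate for a process killed on an arbitrary set. Killing destroys the property of having mean zero, on which spectral-gap arguments rely. For two independent copies of the process, however, killing preserves antisymmetry, and antisymmetric functions have mean zero. The killed process therefore inherits the spectral gap of the free one. Exterior products were used for filter stability in \cite{AZ}. We combine them with a Poincar\'e bound on maximal correlation, known for Gaussian channels (see \cite{KO}), and with a Harnack inequality in the manner of Wang \cite{Wang}.

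The closest work is \cite{ADGR}, from which we take the use of graph-indexed supermartingales against exogenous switching. Dependence on future modes appears earlier in linear switched control \cite{ELD}. Our results go beyond \cite{ADGR} in two directions. First, that work gives sufficient conditions and separating examples, whereas we prove converse theorems. Second, we bound the size of the certificate from above and below; for the upper bounds we let the constants of the certificate vary from edge to edge. Finite windows also yield approximation algorithms for ergodic blind decision processes with finitely many states and an average reward \cite{CLSZ}. The general forgetting estimates for killed time-inhomogeneous processes \cite{CV,DHJ} rely on minorization, whose constants typically deteriorate exponentially with the dimension. Dimension-free stability of quasi-stationary measures is studied in \cite{TT} for products of mixing chains. We assume no product structure.

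\section{Stochastic Hybrid Systems}

\subsection{Notation and Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $1_S$ for the indicator of a set $S$. For a kernel $Q$ we put $Qg(x)=\int g(y)Q(x,dy)$, and $Q\otimes Q$ is the product kernel acting on functions of two variables. Such a function is \emph{antisymmetric} if $G(x,y)=-G(y,x)$. We write $(g\otimes f)(x,y)=g(x)f(y)$. Throughout, $\xi$ is a standard Gaussian vector in $\R^n$.

We use two standard Poincar\'e inequalities.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item Let $Z$ be a finite independent family of standard Gaussian vectors and Brownian paths. Let $Y=\Phi(Z)\in\R^n$, where $\Phi$ is measurable and $|\Phi(Z+\mathsf h)-\Phi(Z)|^2\le C\|\mathsf h\|^2$ for all shifts $\mathsf h$, in the Cameron--Martin norm. Then $\Var f(Y)\le C\,\EE|\nabla f(Y)|^2$ for smooth $f$ with bounded gradient \cite[Sections 5.5 and 5.11]{Bog}.
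\item If $N$ is a Poisson point process with intensity measure $\varpi$ and $F$ is bounded, then $\Var F(N)\le\int\EE\big(F(N+\delta_t)-F(N)\big)^2\varpi(dt)$ \cite[Theorem 18.7]{LP}.
\end{enumerate}
For independent $Z$ and $N$, the variance of $F(Z,N)$ is at most the sum of the two expected conditional variances. Hence the two bounds add.

\subsection{Stochastic Hybrid Systems}

We adopt the model of \cite{LSF}.

\begin{definition}\label{def:shs}
An SHS $\Sigma$ on $\R^n$ has a sampling time $\tau>0$, integers $1\le q_1\le q_2$, a counter $z\in\{0,\dots,q_2\}$, and two kinds of \emph{moves}.
\begin{itemize}[leftmargin=*]
\item A \emph{flow} is enabled if $z\le q_2-1$. It increases $z$ by one and lets the state follow
\[
\mathsf dx=f_1(x,\nu)\,\mathsf dt+\sigma(x)\,\mathsf d\mathbb W_t+\rho(x)\,\mathsf dN_t
\]
for a time $\tau$, with the input $\nu$ held constant. Here $\mathbb W$ is a Brownian motion, $N$ is a vector of Poisson processes, and the coefficients are globally Lipschitz.
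\item A \emph{jump} is enabled if $z\ge q_1$. It resets $z$ to zero and replaces $x$ by $f_2(x,\nu)+\varsigma$.
\end{itemize}
All noises are independent, and they are drawn afresh at each move. A move $a$ is specified by its kind and its starting counter. A \emph{controller} is a Borel map $\nu(x,a)$.
\end{definition}

We fix a controller, a Borel safe set $S$, a nonempty initial set $X_0\subseteq S$, and a point $x_*\in X_0$. A move \emph{fails} if it ends outside $S$. The \emph{stopped} process is sent to an absorbing state $\dagger$ at the first failure, and the \emph{free} process ignores failures.

\subsection{Schedules and Risk}

A \emph{word} is a finite sequence of consecutive enabled moves, together with its starting counter. A \emph{schedule} is a word that starts at counter zero. A \emph{cycle} is a schedule made of flows followed by one jump. A \emph{piece} is a cycle or a nonempty schedule made of flows only. Every schedule splits uniquely into pieces, all of which but possibly the last are cycles.

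Let $P_a$ be the Markov kernel of the move $a$, and put $Q_ag=P_a(1_Sg)$. For a word $w=a_1\cdots a_k$ let $P_w=P_{a_1}\cdots P_{a_k}$ and $Q_w=Q_{a_1}\cdots Q_{a_k}$. Then
\[
h_w:=Q_w1
\]
is the probability of completing $w$ without failure, as a function of the starting state. We set $h_w(\dagger)=0$. Note that $\sup_S|Q_wg|\le\sup_S|g|$.

\begin{definition}
The \emph{risk} at horizon $T$ is
\[
R_T:=\max_{w}\ \sup_{x\in X_0}\big(1-h_w(x)\big),
\]
where $w$ ranges over the schedules with $T$ moves.
\end{definition}

Every schedule can be extended, so $1-h_w(x_*)\le R_T$ for all schedules with at most $T$ moves. In the next section we introduce the certificates that bound $R_T$.

\section{Look-Ahead Barrier Certificates}

\begin{definition}\label{def:lbc}
A \emph{look-ahead barrier certificate} (LBC) consists of the following data:
\begin{itemize}[leftmargin=*]
\item a finite directed graph whose edges are labelled by moves, with sets of initial and terminal nodes;
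\item for each node $v$, a Borel function $\B_v:S\to[0,1]$, extended by $\B_v(\dagger)=1$;
\item for each initial node $v$, a constant $\alpha_v$;
\item for each edge, constants $\kappa\in[0,1]$ and $\gamma\ge1-\kappa$.
\end{itemize}
A \emph{run} is a path from an initial node to a terminal node. We require that every schedule is the label sequence of a run, that $\B_v\le\alpha_v$ on $X_0$ for every initial node, and that
\begin{equation}\label{eq:edge}
\EE\big[\B_{v'}(x^+)\,\big|\,x,a\big]\le\kappa\,\B_v(x)+\gamma,\qquad\forall x\in S,
\end{equation}
for every edge $(v,a,v')$. Here $x^+$ is the next state of the stopped process. The \emph{size} of the LBC is its number of nodes.
\end{definition}

Along a run $v_0,\dots,v_T$ with edge constants $\kappa_k,\gamma_k$, put $d_0=\alpha_{v_0}$ and $d_k=\kappa_kd_{k-1}+\gamma_k$. The \emph{certified bound} is
\[
\delta_T:=\min\Big\{1,\ \max_{\text{runs of length }T}d_T\Big\}.
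\]
The updates are monotone, so $\delta_T$ is found by $T$ rounds of dynamic programming on the graph. With $H_v:=1-\B_v$ and $\eta:=\kappa+\gamma-1\ge0$, condition \eqref{eq:edge} and the recursion become
\begin{equation}\label{eq:surv}
Q_aH_{v'}\ge\kappa H_v-\eta\ \text{ on }S,\qquad 1-d_k=\kappa_k(1-d_{k-1})-\eta_k .
\end{equation}

The next theorem is the usual supermartingale argument \cite{Kushner}, carried out along a run as in \cite{ADGR}.

\begin{theorem}\label{thm:sound}
Every LBC satisfies $R_T\le\delta_T$ for all $T$.
\end{theorem}

\begin{proof}
Fix $x_0\in X_0$, a schedule, and a run that it labels. Let $x_k$ be the stopped process. Inequality \eqref{eq:edge} also holds at $\dagger$, since $\kappa+\gamma\ge1$. By induction, $\EE\,\B_{v_k}(x_k)\le d_k$. Finally, $\PP\{x_T=\dagger\}\le\EE\,\B_{v_T}(x_T)$.
\end{proof}

\begin{remark}\label{rem:acbc}
An augmented control barrier certificate (ACBC) of \cite[Definition 3.1]{LSF} is a function $\B(x,z)\ge0$ with constants $\alpha,\eta,\kappa,\gamma$. It is at most $\alpha$ initially, at least $\eta$ on the unsafe set, and satisfies $\EE\,\B(x^+,z^+)\le\kappa\B(x,z)+\gamma$ for each enabled move. It gives an LBC whose nodes are the counter values, with functions $\min\{\B/\eta,1\}$, initial constant $\alpha/\eta$, and edge constants $\max\{\kappa,1-\gamma/\eta\}$ and $\gamma/\eta$. Solving the recursion yields the two cases of \cite[Theorem 3.3]{LSF}. In this special case the next node is determined by the move, and the constants are the same on all edges. The above proof therefore remains valid when each move is chosen after observing the past of the process.
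\end{remark}

In a general LBC the node may depend on moves that have not yet occurred. Only the proof uses this information; the controller does not. We now construct certificates that exploit it.

\section{Construction of LBC}

\subsection{From Forgetting to a Certificate}

For a word $w$, let
\[
\pi(w):=\inf_{x\in S}\big(1-h_w(x)\big)
\]
be the failure probability from the most favorable safe state.

\begin{definition}\label{def:forget}
Let $J\ge1$ and $\omega\ge0$. The system is \emph{$(J,\omega)$-forgetting} if, for every concatenation $u$ of $J$ cycles, every piece $c$, and all $x,y\in S$,
\begin{equation}\label{eq:forget}
\big|h_{uc}(x)\,h_u(y)-h_{uc}(y)\,h_u(x)\big|\le\omega\,\pi(uc).
\end{equation}
\end{definition}

Thus the chance of surviving $c$, given survival of $u$, hardly depends on the starting state. The factor $\pi(uc)$ on the right is what produces relative errors and removes the horizon.

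\begin{lemma}\label{lem:build}
Let $\varepsilon\in(0,1]$, and suppose that $\Sigma$ is $(J,\omega)$-forgetting with $8(J+1)\omega\le\varepsilon^3$. Then there is an LBC of size at most $2(q_2+1)^{J+2}$ such that $\delta_T\le(1+\varepsilon)R_T$ for all $T$.
\end{lemma}

\begin{proof}
\emph{The graph.} The nodes are words. A word starting at counter zero is a node if it has at most $J$ pieces. A word starting at counter $z\ge1$ is a node if, preceded by $z$ flows, it has at most $J+1$ pieces. There are at most $q_2$ cycles and at most $2q_2$ pieces, so at most $2(q_2+1)^{J+1}$ schedules have at most $J+1$ pieces. This gives the size bound. The initial nodes are those starting at counter zero, and the terminal nodes are the empty words.

Let $v'$ be a node, and let $a$ be a move that ends at the starting counter of $v'$. If $av'$ is a node, we add the \emph{ordinary} edge $(av',a,v')$. Otherwise $a$ is the flow from counter zero, and $av'=uc$ with $u$ a concatenation of $J$ cycles and $c$ a piece. We then add the \emph{special} edge $(u,a,v')$.

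Every run is labelled by a schedule. Conversely, reading a schedule $w=c_1\cdots c_L$ backward from its terminal node shows that it labels exactly one run. At the start of the piece $c_i$, this run is at the node $c_i\cdots c_{\min\{i+J-1,L\}}$. Its special edges correspond to the words $uc=c_i\cdots c_{i+J}$ with $1\le i\le L-J$.

\emph{The functions.} Put $\B_v=1-h_v$ and $\alpha_v=\sup_{X_0}\B_v$. On an ordinary edge, $Q_ah_{v'}=h_{av'}$, and we take $\kappa=1$ and $\eta=0$. On a special edge, $Q_ah_{v'}=h_{uc}$, and we take
\begin{equation}\label{eq:const}
\kappa=\frac{h_{uc}(x_*)}{h_u(x_*)},\qquad\eta=\frac{\omega\,\pi(uc)}{h_u(x_*)}.
\end{equation}
By \eqref{eq:forget}, $|h_{uc}-\kappa h_u|\le\eta$ on $S$. If $h_u(x_*)=0$, we take $\kappa=\eta=0$ instead. In all cases \eqref{eq:surv} holds, so we have an LBC with $\gamma=1-\kappa+\eta$.

Consider a run $v_0,\dots,v_T$ labelled by $w$ on which no denominator in \eqref{eq:const} vanishes. Composing the two-sided estimates along the run, and using $h_{v_T}=1$, we get
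\begin{equation}\label{eq:product}
\Big|h_w(x)-h_{v_0}(x)\prod_{k=1}^T\kappa_k\Big|\le\sum_{k=1}^T\eta_k,\qquad\forall x\in S.
\end{equation}

\emph{The accuracy.} Fix $T$ and write $R=R_T$. If $R>1/(1+\varepsilon)$, then $\delta_T\le1\le(1+\varepsilon)R$. Otherwise $1-R\ge\varepsilon/2$, and every denominator on a run of length $T$ is at least $1-R$. By \eqref{eq:surv} and \eqref{eq:product},
\[
1-d_T\ge(1-\alpha_{v_0})\prod_k\kappa_k-\sum_k\eta_k\ge\inf_{X_0}h_w-2\sum_k\eta_k .
\]
Hence $d_T\le R+2\sum_k\eta_k$.

Put $\pi_i=\pi(c_i\cdots c_{i+J})$. For $i$ in one residue class modulo $J+1$, these words occupy disjoint parts of $w$. The Markov property gives $1-R\le h_w(x_*)\le\prod(1-\pi_i)$, the product being over that class. So the $\pi_i$ in each class sum to at most $-\ln(1-R)\le R/(1-R)$. Consequently,
\[
2\sum_k\eta_k\le\frac{2\omega(J+1)R}{(1-R)^2}\le\frac{8\omega(J+1)}{\varepsilon^2}\,R\le\varepsilon R.\qedhere
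\]
\end{proof}

Products of ratios of short-window probabilities, as in \eqref{eq:product}, are a classical approximation for scan statistics \cite{Naus}. The task is to prove \eqref{eq:forget} uniformly over schedules with a small $J$.

\subsection{Completeness}

\begin{assumption}\label{as:noise}
The safe set has diameter at most $D<\infty$, and the jump noise is $\varsigma=s\xi$ with $s>0$.
\end{assumption}

We put $\Lambda:=(2+D/s)^2\ge4$. The first coordinates of the points of $S$ lie in an interval of length $D$. So a jump from any state fails with probability at least
\[
\PP\{\xi_1>D/s\}\ge(2\pi)^{-1/2}e^{-(1+D/s)^2/2}\ge e^{-\Lambda}.
\]
Therefore
\begin{equation}\label{eq:floor}
\pi(w)\ge e^{-\Lambda}\quad\text{for every word $w$ that contains a jump.}
\end{equation}

Given $u$ and $c$ as in Definition~\ref{def:forget}, put $\varphi=1-h_c$. Since $Q_u\varphi=h_u-h_{uc}$, the left side of \eqref{eq:forget} equals
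\begin{equation}\label{eq:det}
\big|(Q_u\otimes Q_u)(\varphi\otimes1-1\otimes\varphi)(x,y)\big|.
\end{equation}
Each operator $Q_a\otimes Q_a$ preserves antisymmetry. This already gives a converse theorem with no stability assumption.

\begin{theorem}\label{thm:complete}
Let Assumption~\ref{as:noise} hold, and suppose that $|f_2(x,\nu(x,a))|\le\varrho$ for all $x\in S$ and all jumps $a$. For every $\varepsilon\in(0,1]$ there is an LBC with
\[
R_T\le\delta_T\le(1+\varepsilon)R_T\qquad\text{for all }T.
\]
Its size is at most $C\varepsilon^{-d}$, where $C$ and $d$ depend only on $n,s,D,\varrho,q_2$.
\end{theorem}

\begin{proof}
Let $\upsilon$ be the uniform distribution on the unit ball. There is $\beta\in(0,1)$, depending only on $n,s,\varrho$, such that $P_a(x,\cdot)\ge\beta\upsilon$ for all $x\in S$ and all jumps $a$. If $G$ is bounded and antisymmetric, then $1_{S\times S}G$ has integral zero under $\upsilon\otimes\upsilon$. Hence, for a jump,
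\[
\sup_{S\times S}|(Q_a\otimes Q_a)G|\le(1-\beta^2)\sup_{S\times S}|G|.
\]
A flow does not increase this supremum. So \eqref{eq:det} is at most $(1-\beta^2)^J$. By \eqref{eq:floor}, the system is $(J,e^\Lambda(1-\beta^2)^J)$-forgetting. Lemma~\ref{lem:build} applies with $J=O(1+\ln(1/\varepsilon))$, and Theorem~\ref{thm:sound} gives the lower bound.
\end{proof}

If $f_2$ is bounded on $S$ uniformly over the inputs, the size bound is the same for all controllers. Optimizing jointly over the controller and an LBC of that size then loses at most a factor $1+\varepsilon$ against the best controller $\nu(x,a)$. The constant $\beta$, however, is typically exponentially small in the dimension. We next remove this dependence.

\subsection{Polynomial Size under Contraction}

Under Assumption~\ref{as:noise}, the free state after a cycle $c$ started at $x$ has the form $F_c(x,\mathbb W,N)+s\xi$. Here $\mathbb W$ is the Brownian path during the cycle, and $N$ is the point process of the times and types of its Poisson events.

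\begin{assumption}\label{as:contr}
There are constants $\theta\in(0,1)$ and $L_W,L_N,\lambda\ge0$ with the following properties for every cycle $c$. The expected number of points of $N$ is at most $\lambda$. For all $x,y\in\R^n$, all noise paths, all Cameron--Martin shifts $\mathsf h$, and every additional point $t$,
\begin{align*}
|F_c(x,\mathbb W+\mathsf h,N)-F_c(y,\mathbb W,N)|&\le\theta|x-y|+L_W\|\mathsf h\|,\\
|F_c(x,\mathbb W,N+\delta_t)-F_c(x,\mathbb W,N)|&\le L_N .
\end{align*}
\end{assumption}

\begin{remark}
Let $\sigma$ and $\rho$ be constant matrices, and let $f_1$ be $L$-Lipschitz in $x$. Suppose that, for two closed-loop solutions with the same noise, a flow multiplies $|x-y|^2$ by at most $e^{-\kappa_1\tau}$ and a jump multiplies it by at most $\kappa_2>0$. Then one may take $\theta^2=\max_{q_1\le z\le q_2}\kappa_2e^{-\kappa_1\tau z}$. The requirement $\theta<1$ reads
\[
\ln\kappa_2-\kappa_1\tau z<0,\qquad\forall z\in\{q_1,\dots,q_2\}.
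\]
This is the dwell-time inequality of \cite[Theorem 4.3]{LSF}, applied to $|x-y|^2$ in place of the barrier function. Either the flow or the jump may be expanding. With $M=e^{L\tau}\max_{0\le i\le q_2}(\kappa_2e^{-\kappa_1\tau i})^{1/2}$, Gronwall's inequality gives $L_W=M\|\sigma\|\sqrt{q_2\tau}$ and $L_N=M\|\rho\|$, in operator norms.
\end{remark}

The rate that governs our bounds is the number $r\in[\theta,1)$ defined by
\begin{equation}\label{eq:r}
r^2:=\frac{\theta^2+\chi}{1+\chi},\qquad\chi:=\frac{L_W^2}{s^2}+\lambda\big(e^{L_N^2/s^2}-1\big).
\end{equation}
We write $\Gamma\psi(y):=\EE\,\psi(y+s\xi)$. For the free process along a concatenation of cycles, we write $Y_i+s\xi_i$ for the state after the $i$-th cycle, where $\xi_i$ is the noise of the $i$-th jump. We need two lemmas on the free process and one on the killed process. All three are stated under Assumptions~\ref{as:noise} and~\ref{as:contr}.

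\begin{lemma}\label{lem:gap}
For every deterministic starting state, every $j\ge1$, and every bounded Borel function $\psi$,
\[
\Var\Gamma\psi(Y_j)\le r^2\Var\psi(Y_j+s\xi_j).
\]
\end{lemma}

\begin{proof}
Put $V(y)=\Var\psi(y+s\xi)$. The coordinates of $s\nabla\Gamma\psi(y)$ are the covariances of $\psi(y+s\xi)$ with the coordinates of $\xi$. Bessel's inequality gives
\begin{equation}\label{eq:grad}
s^2|\nabla\Gamma\psi(y)|^2\le V(y).
\end{equation}
For $b\in\R^n$, the likelihood ratio $\ell_b=\exp(\langle b,\xi\rangle/s-|b|^2/(2s^2))$ satisfies $\Gamma\psi(y+b)=\EE[\psi(y+s\xi)\ell_b]$. It has mean one and variance $e^{|b|^2/s^2}-1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:diff}
|\Gamma\psi(y+b)-\Gamma\psi(y)|^2\le\big(e^{|b|^2/s^2}-1\big)V(y).
\end{equation}

The variable $Y_j$ is a function of $j$ Brownian paths, the vectors $\xi_1,\dots,\xi_{j-1}$, and $j$ Poisson processes. By Assumption~\ref{as:contr}, it is $\theta^iL_W$-Lipschitz in the Brownian path of cycle $j-i$, for $i\ge0$. It is $\theta^is$-Lipschitz in $\xi_{j-i}$, for $i\ge1$. Summing the squares, (P1) applies with $C=(L_W^2+\theta^2s^2)/(1-\theta^2)$. An additional Poisson point in cycle $j-i$ moves $Y_j$ by at most $\theta^iL_N$. By (P1), (P2), \eqref{eq:grad} and \eqref{eq:diff},
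\begin{align*}
\Var\Gamma\psi(Y_j)&\le\Big(\frac C{s^2}+\lambda\sum_{i\ge0}\big(e^{\theta^{2i}L_N^2/s^2}-1\big)\Big)\EE V(Y_j)\\
&\le\frac{\theta^2+\chi}{1-\theta^2}\,\EE V(Y_j).
\end{align*}
The last step uses $e^{tx}-1\le t(e^x-1)$ for $t\in[0,1]$. Substituting $\EE V(Y_j)=\Var\psi(Y_j+s\xi_j)-\Var\Gamma\psi(Y_j)$ and rearranging proves the claim.
\end{proof}

\begin{lemma}\label{lem:harnack}
Suppose that $r^m\Lambda\le1$, and let $u$ be a concatenation of $m$ cycles. For $x,y\in S$, bounded Borel $\psi\ge0$, and conjugate exponents $p,p'\in(1,\infty)$,
\[
P_u\psi(x)\le\exp\Big(\frac{p'-1}{2\Lambda}\Big)\big(P_u(\psi^p)(y)\big)^{1/p}.
\]
\end{lemma}

\begin{proof}
Drive the processes from $x$ and from $y$ by the same noise. Then $b=Y_m^x-Y_m^y$ satisfies $|b|/s\le\theta^mD/s\le r^m\sqrt\Lambda\le\Lambda^{-1/2}$. For fixed $b$, the likelihood ratio $\ell_b$ has $L^{p'}$ norm $\exp((p'-1)|b|^2/(2s^2))$. H\"older's inequality gives
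\[
\Gamma\psi(Y_m^x)\le\exp\Big(\frac{p'-1}{2\Lambda}\Big)\big(\Gamma(\psi^p)(Y_m^y)\big)^{1/p}.
\]
Take expectations and apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:key}
If $r^m\Lambda\le1$, then $\Sigma$ is $(3m,6r^m)$-forgetting.
\end{lemma}

\begin{proof}
Write $u=c_1\cdots c_{3m}=u_1u_2u_3$, where each $u_i$ has $m$ cycles. Let $c$ be a piece, $\varphi=1-h_c$, and $\bar\pi=\pi(uc)$. Define
\[
g=Q_{u_3}\varphi,\qquad G_{2m}=1_{S\times S}\,(g\otimes h_{u_3}-h_{u_3}\otimes g),
\]
and $G_{i-1}=(Q_{c_i}\otimes Q_{c_i})G_i$ for $1\le i\le2m$. All the $G_i$ are bounded and antisymmetric, and \eqref{eq:det} equals $|G_0(x,y)|$. Each third of $u$ is used for one estimate.

\emph{The last third gives the factor $\bar\pi$.} Since $h_{u_3c}=Q_{u_3}h_c\le P_{u_3}h_c$, we have $P_{u_3}\varphi\le1-h_{u_3c}$. Also $\sup_Sh_{uc}\le\sup_Sh_{u_3c}$. Therefore $\inf_SP_{u_3}\varphi\le\bar\pi$. Apply Lemma~\ref{lem:harnack} with $p'=\Lambda$, use $\varphi^p\le\varphi$, and take the infimum over $y$. Together with \eqref{eq:floor}, this yields
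\[
\sup_Sg\le\sup_SP_{u_3}\varphi\le e^{1/2}\,\bar\pi^{\,1-1/\Lambda}\le e^{3/2}\bar\pi .
\]
On $S\times S$, the function $G_{2m}$ is a difference of two terms with values in $[0,e^{3/2}\bar\pi]$. Hence
\begin{equation}\label{eq:step1}
|G_{2m}|\le e^{3/2}\bar\pi .
\end{equation}

\emph{The middle third gives the factor $r^m$.} Run the free process along $u$ from $x_*$. Let $\mu_i$ be the law of $Y_i+s\xi_i$, let $\mu_i^-$ be the law of $Y_i$, and write $\|\cdot\|_i$ for the norm of $L^2(\mu_i\otimes\mu_i)$.

The operator $\Gamma:L^2(\mu_i)\to L^2(\mu_i^-)$ preserves constants and means. By Lemma~\ref{lem:gap} and density, its norm on functions of mean zero is at most $r$. Split each factor of the tensor product orthogonally into constants and functions of mean zero. On the three summands other than the constants, $\Gamma\otimes\Gamma$ has norm at most $r$, $r$ and $r^2$, and their images are orthogonal. So $\Gamma\otimes\Gamma$ has norm at most $r$ on functions of mean zero; this is the tensorization of \cite{Wit}.

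The function $1_{S\times S}G_i$ is antisymmetric, so it has mean zero under $\mu_i\otimes\mu_i$, whatever the set $S$ is. Thus $\widetilde G_i=(\Gamma\otimes\Gamma)(1_{S\times S}G_i)$ satisfies
\[
\|\widetilde G_i\|_{L^2(\mu_i^-\otimes\mu_i^-)}\le r\|G_i\|_i .
\]
Let $P'$ be the Markov kernel that takes the state at the start of $c_i$ to $Y_i$. It maps $\mu_{i-1}$ to $\mu_i^-$. Failures during the flows of $c_i$ only remove mass, so $|G_{i-1}|\le(P'\otimes P')|\widetilde G_i|$. Jensen's inequality gives $\|G_{i-1}\|_{i-1}\le r\|G_i\|_i$. Iterating over $m<i\le2m$ and using \eqref{eq:step1},
\begin{equation}\label{eq:step2}
\|G_m\|_m\le r^me^{3/2}\bar\pi .
\end{equation}

\emph{The first third gives a pointwise bound.} By Lemma~\ref{lem:harnack} with $p=2$ and duality, for each $x\in S$ the measure $P_{u_1}(x,\cdot)$ has a density with respect to $\mu_m=P_{u_1}(x_*,\cdot)$ of $L^2(\mu_m)$ norm at most $e^{1/(2\Lambda)}$. By Cauchy--Schwarz and \eqref{eq:step2}, for $x,y\in S$,
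\[
|G_0(x,y)|\le(P_{u_1}\otimes P_{u_1})|G_m|(x,y)\le e^{1/\Lambda}\|G_m\|_m\le e^{7/4}r^m\bar\pi\le6r^m\bar\pi.\qedhere
\]
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:contr} hold, let $r$ be given by \eqref{eq:r}, and let $\varepsilon\in(0,1]$. There is an LBC such that
\[
R_T\le\delta_T\le(1+\varepsilon)R_T\qquad\text{for all }T,
\]
and whose size is at most
\[
C\Big(\frac{2+D/s}{\varepsilon}\Big)^{d},\qquad d=\frac{18\ln(q_2+1)}{\ln(1/r)},
\]
where $C$ depends only on $r$ and $q_2$.
\end{theorem}

\begin{proof}
Let $m$ be the least positive integer with $r^m\Lambda\le1$ and $48(3m+1)r^m\le\varepsilon^3$. Lemmas~\ref{lem:key} and~\ref{lem:build} give an LBC of size at most $2(q_2+1)^{3m+2}$ with $\delta_T\le(1+\varepsilon)R_T$. Theorem~\ref{thm:sound} gives the other inequality. The sequence $(3k+1)r^{k/2}$ is bounded by a constant depending on $r$. Hence
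\[
m\le\frac{2\ln(2+D/s)+6\ln(1/\varepsilon)}{\ln(1/r)}+C',
\]
with $C'$ depending only on $r$, and the size bound follows.
\end{proof}

\begin{remark}
A safe set that holds a fixed fraction of the jump noise has diameter at least of order $s\sqrt n$. The dimension therefore enters through $D/s$. For fixed $r$ and $q_2$, the size is polynomial in $n$ whenever $D/s$ is.
\end{remark}

\begin{remark}
The proofs use the killed flow kernels only through their domination by the free ones. Theorems~\ref{thm:complete} and~\ref{thm:main} thus remain valid if a flow fails whenever its path leaves $S$ between sampling times, provided that this event is measurable. They then bound the risk in continuous time.
\end{remark}

\section{Computation of the Risk}

In this section we use \eqref{eq:product} to compute $R_T$ from short trajectories. We count simulated moves, membership tests for $S$, and operations on real numbers. In part (ii) below, evaluating the Gaussian distribution function and sampling a truncated scalar Gaussian also count as single operations.

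\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{as:noise} and~\ref{as:contr} hold with known constants, and let $X_0=\{x_*\}$. Regard $r$ and $q_2$ as fixed, and let $T\ge1$ and $\varepsilon,\zeta\in(0,1/2]$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Using only simulations from $x_*$, one can compute $\widehat R$ such that $|\widehat R-R_T|\le\varepsilon$ with probability at least $1-\zeta$. The cost is polynomial in $T$, $D/s$, $1/\varepsilon$ and $\ln(1/\zeta)$.
\item Suppose also that every move is a given affine map plus Gaussian noise of given covariance, and that $S$ is a given intersection of $k$ half-spaces. Then one can achieve $|\widehat R-R_T|\le\varepsilon R_T$ with probability at least $1-\zeta$. The cost is polynomial in the same quantities and in $n$ and $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $R=R_T$. Put $R'=1$ in case (i) and $R'=R$ in case (ii). Let $m$ be the least positive integer with $r^m\Lambda\le1$ and $48Tr^m\le\varepsilon^2$. Consider the graph of Lemma~\ref{lem:build} with $J=3m$ and $\omega=6r^m$; its size is polynomial. Let $\mathcal U$ be the set of schedules with at most $T$ moves and at most $J+1$ pieces. We first compute numbers $\hat h_v\in[0,1]$ such that, with probability at least $1-\zeta$,
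\begin{equation}\label{eq:est}
|\hat h_v-h_v(x_*)|\le\Delta:=\frac{\varepsilon^2R'}{16T},\qquad\forall v\in\mathcal U.
\end{equation}

In case (i), empirical frequencies achieve \eqref{eq:est} at polynomial cost, by Hoeffding's inequality and a union bound.

In case (ii) we use the estimator of Karp and Luby \cite{KL}. Failure along $v$ is a union of at most $kT$ events, each a half-space for the Gaussian vector of the free states. Let $\Xi$ be the sum of their probabilities, so that $\Xi\le kTR$. If $\Xi=0$, there is nothing to estimate. Otherwise pick an event in proportion to its probability, and sample the free path conditionally on it. Return $\Xi$ divided by the number of events that occur. This variable has mean $1-h_v(x_*)$ and lies in $[0,kTR]$. Hoeffding's inequality again gives \eqref{eq:est} at polynomial cost.

Assume \eqref{eq:est}. If some $\hat h_v\le\varepsilon/2$, return $\widehat R=1$. In that case $1-R\le\varepsilon/2+\Delta\le17\varepsilon/32\le\varepsilon R$.

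Otherwise $h_v(x_*)\ge\varepsilon/4$ for all $v\in\mathcal U$. On a run of length $T$ we have $\pi(uc)\le R$, so \eqref{eq:const} gives
\[
\sum_j\eta_j\le24\,Tr^mR/\varepsilon\le\varepsilon R/2 .
\]
Put $\hat\kappa=\min\{1,\hat h_{uc}/\hat h_u\}$ on the special edges with $uc\in\mathcal U$, and $\hat\kappa=1$ on ordinary edges. Then $|\hat\kappa-\kappa|\le2\Delta/\hat h_u\le4\Delta/\varepsilon$. All factors lie in $[0,1]$, so \eqref{eq:product} yields
\[
\Big|h_w(x_*)-\hat h_{v_0}\prod_j\hat\kappa_j\Big|\le\frac{\varepsilon R}2+\Delta+\frac{4T\Delta}\varepsilon\le\varepsilon R'
\]
for every schedule $w$ with $T$ moves. Minimize $\hat h_{v_0}\prod_j\hat\kappa_j$ over the runs of length $T$ by dynamic programming, and return one minus the minimum.
\end{proof}

\section{Case Studies}

We present three examples. The first shows that a certificate indexed by the counter does not suffice. The other two show that contraction and Gaussian jump noise cannot simply be dropped from Theorem~\ref{thm:main}. None of them has an input or flow noise, and $X_0=\{0\}$ in each.

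\subsection{An Oscillator with Resets}

For an integer $q\ge2$, consider the planar system
\begin{equation}\label{eq:osc}
\dot x=\frac\pi q\begin{bmatrix}0&-1\\1&0\end{bmatrix}x,\qquad x^+=\begin{bmatrix}x_1/\sqrt2\\0\end{bmatrix}+\xi,
\end{equation}
with $\tau=1$, $q_1=q$, $q_2=2q-1$, and $S=\{|x|\le q\}$. Assumptions~\ref{as:noise} and~\ref{as:contr} hold with $r=\theta=1/\sqrt2$. The next theorem shows that the effect found in \cite{ADGR} persists, and is as large as possible, for contracting systems with nondegenerate noise.

\begin{theorem}\label{thm:gap}
For the system \eqref{eq:osc} there are horizons $T=T(q)$ such that $R_T=O(q^{-1/2}\ln q)$, while the bound given by every ACBC is at least $1-e^{-c_0\sqrt q}$. Here $c_0>0$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $l=\lceil2\log_2q\rceil$, $K=\lceil\sqrt q\,e^{q^2/4}\rceil$, and $T=2qlK$. Flows preserve the norm, so a first failure can occur only at a jump.

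Under a fixed schedule, the free state after a jump is a centered Gaussian vector with covariance $\operatorname{diag}(v,1)$, and $v\le2$ by induction. Use polar coordinates and the inequality $1/(2-t)\ge1/2+t/4$ on $[0,1]$. The probability of lying outside $S$ is at most
\[
\frac1{2\pi}\int_0^{2\pi}\exp\Big(-\frac{q^2}{2(2-\sin^2\phi)}\Big)d\phi\le\frac{e^{-q^2/4}}{2\pi}\int_0^{2\pi}e^{-q^2\sin^2\phi/8}\,d\phi\le\frac3q\,e^{-q^2/4}.
\]
The last step uses $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$. There are at most $2lK$ jumps, so a union bound gives $R_T=O(q^{-1/2}\ln q)$.

Now choose the length of each cycle after observing the state $x$ at its start. One of the $q$ admissible rotations brings $x$ within an angle $\pi/(2q)$ of the first coordinate axis. With this choice, the state after the jump is $y+\xi$, where $|y|\ge\vartheta|x|$ and $\vartheta=\cos(\pi/(2q))/\sqrt2$.

The law of $|y+\xi|$ depends only on $|y|$ and is stochastically increasing in $|y|$. Hence, from any state, the norm after $l$ cycles dominates $|Z_l|$, where $Z_0=0$ and $Z_{i+1}=\vartheta Z_i+\xi_{i+1}$. The covariance of $Z_l$ is $v_lI$, with
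\[
\frac1{v_l}=\frac{1-\vartheta^2}{1-\vartheta^{2l}}\le\frac{1/2+\pi^2/(8q^2)}{1-q^{-2}}=\frac12+O(q^{-2}).
\]
Thus $\PP\{|Z_l|>q\}=e^{-q^2/(2v_l)}\ge c_0e^{-q^2/4}$. The horizon contains $K$ blocks of $l$ cycles, so this strategy causes a failure with probability at least $1-e^{-c_0\sqrt q}$. By Remark~\ref{rem:acbc}, the bound of any ACBC is at least this large.
\end{proof}

No choice of degree or template repairs this gap. For the same system, Theorem~\ref{thm:main} provides a finite LBC with $\delta_T\le2R_T$.

\subsection{Systems That Need Exponentially Many Functions}

Both lower bounds use the following criterion.

\begin{lemma}\label{lem:count}
Let $ww_1,\dots,ww_K$ be schedules of length $T$ with a common prefix $w$, and let $X$ be the stopped state after $w$, started from $x_*$. Suppose that
\[
\PP\{h_{w_i}(X)\ge0.1,\ h_{w_j}(X)\ge0.1\}<1/3\qquad\text{for all }i\ne j.
\]
Then every LBC with $\delta_T\le0.6$ has size at least $K$.
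\end{lemma}

\begin{proof}
Take a run for $ww_i$, and let $v$ be its node after the prefix. Composing \eqref{eq:surv} along the rest of the run gives constants $\bar\kappa\in[0,1]$ and $\bar\eta\ge0$ such that
\[
h_{w_i}\ge\bar\kappa H_v-\bar\eta,\qquad1-d_T=\bar\kappa(1-d_{|w|})-\bar\eta .
\]
Put $\bar H=\EE H_v(X)$. The proof of Theorem~\ref{thm:sound} shows that $1-d_{|w|}\le\bar H$. Hence $\bar\kappa\bar H-\bar\eta\ge0.4$, and in particular $\bar H\ge0.4$.

It follows that $h_{w_i}(X)\ge0.1$ on the event $E_v=\{H_v(X)\ge\bar H-0.3\}$, which depends only on $v$. Since $H_v\le1$, we have $\PP(E_v)\ge0.3/(1.3-\bar H)\ge1/3$. So two different indices cannot share the node $v$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q_1=1$ and $q_2=2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every large integer $k$, there is an affine SHS of dimension $2k+2$ with the following properties. It satisfies Assumption~\ref{as:noise} with $s=1$ and $D=2k^8$. It satisfies the conditions of Assumption~\ref{as:contr} with $L_W=L_N=\lambda=0$, except that $\theta=1$. At some horizon $T$, every LBC with $\delta_T\le1.1R_T$ has size at least $2^k-1$.
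\item There is a scalar affine SHS with contracting flows and jumps, two-valued jump noise, and a Borel safe set in $[0,1]$, with the following property. For every $k\ge1$ and $T=5k+3$, every LBC with $\delta_T\le1.1R_T$ has size at least $2^k-1$. In particular, no finite LBC has this accuracy at all horizons.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a cycle \emph{short} if it has one flow and \emph{long} if it has two. In both examples the noise first produces a uniform vector $\mathbf y\in\{0,1\}^k$. The schedule then spells a vector $\bb\in\{0,1\}^k$ by short and long cycles, and failure occurs when $\langle\bb,\mathbf y\rangle$ is odd. For distinct nonzero $\bb$ and $\bb'$, both inner products are even with probability $1/4$.

(i) Put $M=k^4$, $A=k^3$, $T=2M+3k$, and $\tau=1$. The state is $(t,u_0,\dots,u_k,y_1,\dots,y_k)$. During a flow $\dot u_0=A$, and the other coordinates are constant. The jump is
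\[
(t,u_0,\dots,u_k,y)\mapsto(t+A,\,0,u_0,\dots,u_{k-1},\,y)+\xi .
\]
Write $[\cdot]$ for rounding to the nearest integer. A state is unsafe if its norm exceeds $k^8$, or if
\[
[t/A]=M+k\qquad\text{and}\qquad\sum_{i=1}^k\big([u_i/A]-1\big)1_{\{y_i>0\}}\ \text{ is odd}.
\]

Up to the horizon, the noise accumulated in any coordinate is Gaussian with variance at most $2k^4$. With probability $1-o(1)$, uniformly over schedules, it stays below $A/4$ in absolute value in all coordinates and at all steps. On this event the norm stays below $k^8$ and $[t/A]$ counts the jumps. Moreover, for $1\le i\le k$, $[u_i/A]$ is the number of flows in the $i$-th most recent cycle. A first failure is then possible only at jump $M+k$. The signs of $y$ at that time are independent and fair, so $R_T\le1/2+o(1)$.

Let $w$ consist of $M$ short cycles, and let $\mathbf y$ be the vector of the indicators $1_{\{y_i>0\}}$ after $w$. During the next $k$ cycles, some sign changes with probability $O(k\sqrt{k/M})=o(1)$. For $\bb\ne0$, let $w_\bb$ consist of $k$ cycles, the $i$-th from the end having $1+\bb_i$ flows, padded so that $ww_\bb$ has length $T$. Then, uniformly in $\bb$,
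\[
\EE\big[h_{w_\bb}(X)\,1_{\{\langle\bb,\mathbf y\rangle\text{ odd}\}}\big]=o(1).
\]
By Markov's inequality, the probability in Lemma~\ref{lem:count} is at most $1/4+o(1)$. For large $k$ the lemma applies, and $1.1R_T\le0.6$.

(ii) Take $\dot x=-x+1/9$, $\tau=\ln10$, and $x^+=x/10+\varsigma$ with $\varsigma$ uniform on $\{0.2,0.3\}$. A flow inserts the digit $1$ after the decimal point, and a jump inserts $2$ or $3$. The state thus records the whole history. Let $\mathbf y_i\in\{0,1\}$ encode the noise of the $i$-th jump.

Remove from $[0,1]$ the countably many states that record, for some $k\ge1$, exactly the following history: $k$ short cycles, one long cycle, and $k$ further cycles with $1+\bb_1,\dots,1+\bb_k$ flows, where $\sum_{i\le k}\bb_i\mathbf y_i$ is odd. The remaining set is $S$. The first long cycle of a schedule determines $k$, so each schedule is tested at most once, and $R_T\le1/2$.

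Now fix $k$ and $T=5k+3$. Let $w$ consist of $k$ short cycles and one long cycle. Let $w_\bb$ spell $\bb\ne0$, padded so that $ww_\bb$ has length $T$. Then $h_{w_\bb}(X)$ is the indicator that $\langle\bb,\mathbf y\rangle$ is even, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Conclusion}

In this work we determined how closely barrier certificates can approach the risk of an SHS with exogenous jump times, for bounded safe sets and additive Gaussian jump noise. Certificates indexed by the time since the last jump can be arbitrarily conservative. When the jump map is bounded on the safe set, a finite look-ahead brings the bound within any factor $1+\varepsilon$ at all horizons. For additive flow noise and a contracting closed loop, with $r$ and $q_2$ fixed, the number of barrier functions is polynomial in $D/s$ and $1/\varepsilon$, and the risk from a given state can be approximated in randomized polynomial time. It remains open whether the polynomial bound extends to state-dependent diffusion terms under mean-square contraction, and whether a near-optimal controller can be found at a comparable cost.

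\end{document}
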